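\documentclass[reprint,amsmath,amssymb,aps,onecolumn,notitlepage]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Zb}{Z^{({\rm vbp})}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Loops, Frustration, and the Bethe Lower Bound for Partition Functions of Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Bethe, or Belief Propagation (BP), estimate is known to bound the partition function from below for two families of binary graphical models with opposite behavior: attractive models, and bipartite models with real stable factors, such as the permanent. Chertkov, Chernyak and Maximov asked how these results can be reconciled. In this manuscript we give a necessary and sufficient condition. Attach to each simple loop the product of the $2\times2$ determinants of the factors along it, and call the loop \emph{frustrated} if external fields can make this product negative. Consider any model in which every factor has degree at most three, or is symmetric, or is log-supermodular. We prove that the BP estimate is a lower bound for the model and all of its sub-models if and only if no loop is frustrated. In that case the estimate is also monotone under contraction of edges. Ruozzi's theorem and the Schrijver--Gurvits inequality are special cases. The proof rests on a new correlation inequality: in every binary model of degree at most three, the sign of the correlation between two terminals is the sign of some path joining them. We show that the criterion fails for general factors of degree four. We also exhibit a real stable model that violates the graph cover inequality, so that the mechanism behind the attractive bound does not extend to the stable case.
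\end{abstract}

\maketitle

\section{Introduction}

A graphical model (GM) specifies a probability distribution as a product of local factors. Its normalization, the Partition Function $Z$, is hard to compute in general. The most widely used substitute is the Bethe estimate $\Zb$. It is the optimum of a variational problem whose stationary points are the fixed points of Belief Propagation (BP) \cite{YFW}. The estimate is exact on trees. On other graphs the Loop Series \cite{CCa,CCb} expresses the error as a sum over generalized loops, with terms of both signs. It is therefore a basic problem to decide from the local factors on which side of $Z$ the estimate lies.

Two lines of work prove that $\Zb\le Z$. The first concerns attractive, or log-supermodular, factors. The bound was conjectured, and proved under an additional sign condition, in \cite{SWW}. Ruozzi \cite{Ruo12} proved it in general. He showed that every $M$-fold cover of the model has Partition Function at most $Z^M$, and then applied the description of $\Zb$ by covers \cite{VonCov}. See \cite{Ruo13} for extensions, \cite{WJ} for another proof in the pairwise case, and \cite{Wat} for recent work on the cover inequality.

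The second line begins with Schrijver's inequality for permanents \cite{Sch}, which Gurvits \cite{Gur} turned into the bound $\Zb\le Z$ for the Bethe permanent of \cite{VonPer}. It was extended to all matchings of bipartite graphs \cite{Csi,Lel}. Anari and Oveis Gharan \cite{AG} and Straszak and Vishnoi \cite{SV} extended it to real stable factors on bipartite graphs and to bi-stable polynomials. Recent work in this direction has sharpened the approximation ratio for the permanent \cite{Ana,DJ}.

The two hypotheses look incompatible. Attractive factors correlate their arguments positively, while real stable factors correlate them negatively. Both are only sufficient conditions. Chertkov, Chernyak and Maximov \cite{CCM} recast the stable bound as monotonicity of the BP estimate under contraction of edges. Contracting an ordinary edge leaves the estimate unchanged. Contracting a self-edge replaces the larger eigenvalue of a $2\times2$ matrix by its trace, and stability serves to show that this matrix has a non-negative determinant. They concluded by calling for a unification of the attractive and the stable bounds.

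This manuscript keeps their contraction scheme and controls the determinant in a different way. We show that its sign can be read from the paths of the graph. For matchings this follows from the path identity of Heilmann and Lieb \cite{HL}, and for attractive models from the FKG inequality \cite{FKG}. For symmetric log-concave factors, the idea that influence travels along alternating paths appears in the coupling of Chen and Gu \cite{CG}, and related monotonicity properties are in \cite{KN,Sal}. Our argument for nodes of degree three assumes nothing about their factors.

\subsection{Contributions of this manuscript}

Call a factor \emph{elementary} if it has degree at most three, or if it is symmetric or log-supermodular after negating some of its arguments. Models with elementary factors include all binary factor graphs with at most three-body interactions. They may also contain clauses, parity checks and cardinality constraints of any size. We proceed as follows.
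\begin{itemize}
\item We assign weights to paths and simple loops and define frustration. For the Ising model this is the usual notion, and for matchings the frustrated loops are the odd cycles. (Section \ref{sec:frustration}.)

\item We prove that two parallel edges which transmit correlations of the same sign transmit that sign jointly. (Section \ref{sec:parallel}.) From this we derive a \emph{Sign Rule}: a non-zero correlation between two terminals has the sign of some path joining them. It holds for all models of degree at most three, and for all unfrustrated models with elementary factors. (Section \ref{sec:sign}.)

\item We prove the main result, Theorem \ref{thm:main}. For a model with elementary factors, three properties are equivalent: no loop is frustrated; $\Zb\le Z$ in every sub-model; the BP estimate is monotone under contraction in every sub-model. A dichotomy for sets of elementary factors follows. (Section \ref{sec:main}.)

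\item We construct an unfrustrated model with a single non-elementary factor, of degree four, for which $\Zb>Z$. We also construct a bipartite real stable model of degree three with $Z=8$ and a double cover whose Partition Function is $80>8^2$. (Section \ref{sec:limits}.)
\end{itemize}

The main theorem contains the bounds of \cite{Ruo12} and \cite{Gur}. It contains the bound of \cite{SV} for factors that are symmetric or of degree at most three, but not for general real stable factors. Sections \ref{sec:pre} and \ref{sec:elim} present background material, Section \ref{sec:conclusion} lists open problems, and Appendix \ref{app:LS} states the result in terms of the Loop Series.

\section{Preliminaries}
\label{sec:pre}

We use normal factor graphs \cite{For}, allowing parallel edges and self-edges as in \cite{CCM}. Each edge consists of two half-edges. We write $\partial a$ for the set of half-edges at a node $a$.

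\begin{definition}[Multi-Graph Model]
A Multi-GM is a finite multi-graph $({\cal V},{\cal E})$ with a factor $f_a:\{0,1\}^{\partial a}\to[0,\infty)$ at each node. Its Partition Function is
\begin{equation}
Z\doteq\sum_{\sigma\in\{0,1\}^{\cal E}}\ \prod_{a\in{\cal V}}f_a(\sigma_a),
\label{eq:Z}
\end{equation}
where both halves of an edge $\alpha$ carry the value $\sigma_\alpha$. An \emph{open} model $N$ may also have unpaired half-edges, called \emph{terminals}. The sum (\ref{eq:Z}) then defines a function $f_N$ of the values at the terminals. A factor is \emph{soft} if it is strictly positive.
\end{definition}

A \emph{field} is a non-zero vector $u=(u(0),u(1))\in[0,\infty)^2$, that is, a factor of degree one. The fields $(1,0)$ and $(0,1)$ pin a half-edge. An ordinary factor graph becomes a Multi-GM when each variable is replaced by a node forcing equality of its half-edges. Weights on edges are represented by nodes of degree two.

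\subsection{Variational Belief Propagation}

For a non-negative function $f$ and a probability distribution $b$ on the same finite set, put
\[
\Phi(f,b)\doteq\sum_{\sigma:\,b(\sigma)>0}b(\sigma)\log\frac{f(\sigma)}{b(\sigma)}\in[-\infty,\infty).
\]
Let $H(\beta)\doteq-\beta\log\beta-(1-\beta)\log(1-\beta)$.

\begin{definition}[Variational BP estimate \cite{YFW}]
Beliefs $b_a$ on $\{0,1\}^{\partial a}$ are \emph{consistent} if, for every edge $\alpha$, they give its two halves the same probability $\beta_\alpha$ of being equal to one. The estimate $\Zb$ is defined by
\begin{equation}
\log\Zb\doteq\max_{b\ {\rm consistent}}\Big(\sum_{a\in{\cal V}}\Phi(f_a,b_a)-\sum_{\alpha\in{\cal E}}H(\beta_\alpha)\Big).
\label{eq:vbp}
\end{equation}
\end{definition}

We use the standard duality between entropy and capacity; see \cite{SV,CCM}. For $f:\{0,1\}^J\to[0,\infty)$ let $h_f(x)\doteq\sum_\sigma f(\sigma)\prod_kx_k^{\sigma_k}$. Then, for $\beta\in[0,1]^J$,
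\begin{equation}
\max_{b:\ \E_b\sigma=\beta}\Phi(f,b)=\inf_{x\in(0,\infty)^J}\Big(\log h_f(x)-\sum_{k\in J}\beta_k\log x_k\Big).
\label{eq:dual}
\end{equation}

\subsection{Classes of Factors}

A factor is \emph{symmetric} if it depends only on $|\sigma|\doteq\sum_k\sigma_k$. It is \emph{log-supermodular} if $f(\sigma\vee\tau)f(\sigma\wedge\tau)\ge f(\sigma)f(\tau)$ for all $\sigma,\tau$. We need two classical facts.
\begin{itemize}
\item[(L1)] Log-supermodularity is preserved by products and by summing out variables \cite{AD}.
\item[(L2)] A soft factor is log-supermodular if all of its restrictions to two variables, the others being pinned, are log-supermodular \cite{KR}.
\end{itemize}

To \emph{flip} a half-edge $k$ is to substitute $1-\sigma_k$ for $\sigma_k$ in its factor. A factor is \emph{decomposable} if it is a product of two functions of disjoint non-empty sets of half-edges. Splitting such a node in two does not change $Z$. By subadditivity of entropy, it does not change $\Zb$ either. We assume that this has been done in the model under study.

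\begin{definition}[Elementary factor]
\label{def:elem}
A non-zero indecomposable factor is \emph{elementary} if it has degree at most three, or if it becomes symmetric or log-supermodular after flipping some of its half-edges.
\end{definition}

\section{Paths, Loops, and Frustration}
\label{sec:frustration}

Let $i\ne j$ be half-edges of a factor $f$, and let $u=(u_k)_{k\ne i,j}$ be fields on the others. Define
\begin{equation}
T_{ij}(f;u)(s,t)\doteq\sum_{\sigma:\ \sigma_i=s,\ \sigma_j=t}f(\sigma)\prod_{k\ne i,j}u_k(\sigma_k),\qquad
\Delta_{ij}(f;u)\doteq\det T_{ij}(f;u).
\label{eq:Delta}
\end{equation}
Under the distribution proportional to $f$ times positive fields, the covariance of $\sigma_i$ and $\sigma_j$ is a positive multiple of $\Delta_{ij}$. Following \cite{Wag}, we call $f$ \emph{Rayleigh} if $\Delta_{ij}(f;u)\le0$ for all $i\neq j$ and all fields. By Br\"and\'en's criterion \cite{Bra}, a non-zero $h_f$ is real stable exactly when the same inequalities hold for all real vectors $u_k$.

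A \emph{loop} is a cycle of the multi-graph that visits no node twice. Self-edges and pairs of parallel edges are included. A \emph{path} between distinct terminals $i,j$ enters the model through $i$, visits no node twice, and leaves through $j$. A loop or a path uses two half-edges $i_a,j_a$ at each node $a$ that it visits.

\begin{definition}[Weights and frustration]
\label{def:frus}
The \emph{weights} of a path or a loop $C$ are the numbers
\begin{equation}
\prod_{a\in C}\Delta_{i_aj_a}(f_a;u_a),
\label{eq:weight}
\end{equation}
where the fields $u_a$ are chosen freely at each node. A loop is \emph{frustrated} if it has a negative weight. A model is \emph{unfrustrated} if none of its loops is frustrated.
\end{definition}

The following examples illustrate the definition.
\begin{itemize}
\item By (L1), log-supermodular factors have $\Delta_{ij}\ge0$. Models built from them are unfrustrated.
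\item In the Ising model a loop is frustrated when the product of its couplings is negative.
\item The constraints ``exactly one'' and ``at most one'' are Rayleigh, because $T_{ij}(1,1)=0$. Every model with Rayleigh factors on a bipartite graph is unfrustrated.
\item For a formula in conjunctive normal form, a loop is frustrated when the number of clauses that it crosses through two literals of equal polarity is odd.
\end{itemize}

Two lemmas take care of degenerate cases.

\begin{lemma}[Softening]
\label{lem:soft}
For $0<\epsilon<1$, let $f^\epsilon$ be obtained from a non-zero factor $f$ by applying the matrix $A_\epsilon=\left(\begin{smallmatrix}1&\epsilon\\ \epsilon&1\end{smallmatrix}\right)$ to every half-edge. Then $f^\epsilon$ is soft, it is elementary if $f$ is, and
\begin{equation}
\Delta_{ij}(f^\epsilon;u)=(1-\epsilon^2)^2\,\Delta_{ij}\big(f;(A_\epsilon u_k)_k\big).
\label{eq:soft}
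\end{equation}
\end{lemma}

\begin{proof}
Positivity is clear. We have $T_{ij}(f^\epsilon;u)=A_\epsilon T_{ij}(f;(A_\epsilon u_k)_k)A_\epsilon$, which gives (\ref{eq:soft}). The operation commutes with flips and preserves symmetry. It preserves log-supermodularity by (L1), and indecomposability because $A_\epsilon$ is invertible.
\end{proof}

\begin{lemma}[Vanishing determinants]
\label{lem:link}
For a soft factor $f$, write $k\sim l$ if $k=l$ or if $\Delta_{kl}(f;u)\ne0$ for some fields. This is an equivalence relation, and $f$ is a product of functions of its classes. In particular, if $f$ is indecomposable then no $\Delta_{kl}(f;\cdot)$ vanishes identically.
\end{lemma}

\begin{proof}
Let $k,m,l$ be distinct, with $k\sim m\sim l$. Both $\Delta_{km}$ and $\Delta_{ml}$ are non-zero polynomials in the fields, so there are positive fields at which neither vanishes. Let $X,Y,W$ be the variables $\sigma_k,\sigma_l,\sigma_m$, centered under the corresponding distribution. Multiply the field at $m$ by $1+tW$, with $t$ small. Up to a positive constant, $\Delta_{kl}$ becomes
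\[
\E[XY]+t\,\E[XYW]-t^2\,\E[XW]\,\E[YW].
\]
The coefficient of $t^2$ is non-zero, so $k\sim l$.

If $k\not\sim l$, pinning fields show that the mixed second difference of $\log f$ in $\sigma_k,\sigma_l$ vanishes everywhere. Hence $\log f$ is a sum of functions of the classes.
\end{proof}

\section{Elimination of Edges}
\label{sec:elim}

To \emph{eliminate}, or contract, an edge is to sum over its variable. If the edge is \emph{normal}, meaning that it joins two distinct nodes, these nodes are merged and their factors are multiplied. Elimination preserves $Z$. The next lemma describes its effect on $\Zb$. It is the mechanism of \cite{CCM}, and the inequality in part (2) goes back to \cite{AG,SV}. We include a proof that also covers factors with zeros.

\begin{lemma}[One step of elimination]
\label{lem:elim}
The following statements hold for arbitrary factors.
\begin{itemize}
\item[(1)] Eliminating a normal edge does not change $\Zb$.
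\item[(2)] Let a self-edge at $a$ have halves $i,j$. If $\Delta_{ij}(f_a;u)\ge0$ for all fields, eliminating it does not decrease $\Zb$.
\item[(3)] If the model consists of one node and one self-edge, and its factor $T$ has $\det T<0$, then $\Zb>Z$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Let the edge carry the variable $s$ and join the factors $f_a(\xi,s)$ and $f_c(s,\eta)$. The new factor is $f'(\xi,\eta)=\sum_sf_af_c$. Every distribution $q$ of $(\xi,s,\eta)$ satisfies
\begin{align*}
\Phi(f_af_c,q)&\le\Phi(f_a,q_{\xi s})+\Phi(f_c,q_{s\eta})-H(\E_qs),\\
\Phi(f_af_c,q)&\le\Phi(f',q_{\xi\eta}),
\end{align*}
where subscripts denote marginals. The first inequality is an equality when $\xi$ and $\eta$ are independent given $s$. The second is an equality when $q(s|\xi,\eta)\propto f_af_c$. Given consistent beliefs for either model, extend them to a $q$ attaining the corresponding equality. The marginals of $q$ are then consistent beliefs for the other model, with at least the same value in (\ref{eq:vbp}).

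For (2) and (3), let $T$ be a non-negative $2\times2$ matrix. Its eigenvalues are real, and the larger one is its spectral radius $\rho(T)$. Thus $\rho(T)\le\tr T$ if $\det T\ge0$, and $\rho(T)>\tr T$ otherwise. We claim that every distribution $q$ on $\{0,1\}^2$ whose two marginals have the same mean $\beta$ satisfies
\begin{equation}
\Phi(T,q)-H(\beta)\le\log\rho(T).
\label{eq:perron}
\end{equation}
Suppose first that $T(0,1)T(1,0)>0$. Then $T$ has a positive eigenvector $v$ with eigenvalue $\rho(T)$, and $P(s,t)=T(s,t)v_t/(\rho(T)v_s)$ is a stochastic matrix. Since the marginals of $q$ agree,
\[
\Phi(T,q)-H(\beta)-\log\rho(T)=-\sum_{s,t}q(s,t)\log\frac{q(t|s)}{P(s,t)}\le0.
\]
Equality holds for the stationary law of two consecutive states of $P$. This proves (3), because $\det T<0$ forces $T(0,1)T(1,0)>0$. For a general $T$, add $\epsilon$ to each entry and let $\epsilon\to0$ to obtain (\ref{eq:perron}).

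To prove (2), take consistent beliefs, and let $\beta$ be the marginal of the self-edge. Let $\beta_k$ be the marginals of the other half-edges at $a$, and let $f'$ be the new factor. For $x>0$, put $u_k=(1,x_k)$ and $T=T_{ij}(f_a;u)$. Let $q$ be the marginal of $b_a$ on $i,j$. The log-sum inequality and (\ref{eq:perron}) give
\[
\Phi(f_a,b_a)-H(\beta)+\sum_k\beta_k\log x_k\le\Phi(T,q)-H(\beta)\le\log\tr T=\log h_{f'}(x).
\]
By (\ref{eq:dual}), some belief $b'$ with marginals $\beta_k$ has $\Phi(f',b')\ge\Phi(f_a,b_a)-H(\beta)$. Keep the beliefs at all other nodes.
\end{proof}

The difficulty in applying part (2) is that, after many eliminations, $f_a$ is the function $f_N$ of a large open model. The next two sections determine the sign of $\Delta_{ij}(f_N;u)$.

\section{Two Edges in Parallel}
\label{sec:parallel}

When two factors are joined by one edge, their determinants multiply. When they are joined by two edges, the Cauchy--Binet formula has six terms, and one of them may be negative. The next lemma shows that the other five compensate for it. Nothing is assumed about the correlation between the two edges.

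\begin{lemma}[Parallel composition]
\label{lem:parallel}
Let $f,g$ be soft factors on $\{0,1\}^3$. Suppose that $\Delta_{13}$ and $\Delta_{23}$ are non-positive for both factors and all fields. Then
\[
T(s,t)\doteq\sum_{x\in\{0,1\}^2}f(x,s)\,g(x,t)
\]
satisfies $\det T\ge0$.
\end{lemma}

\begin{proof}
For $x,y\in\{0,1\}^2$ put $[x,y]\doteq f(x,1)f(y,0)-f(x,0)f(y,1)$, and set
\[
A=[00,10],\quad A'=[00,01],\quad B=[10,11],\quad B'=[01,11],\quad C=[00,11],\quad D=[10,01].
\]
Bars denote the same quantities for $g$. By the Cauchy--Binet formula,
\begin{equation}
\det T=A\bar A+B'\bar B'+A'\bar A'+B\bar B+C\bar C+D\bar D.
\label{eq:CB}
\end{equation}
With the field $(1,\lambda)$ on the remaining half-edge, the hypotheses on $f$ read
\begin{equation}
-\Delta_{13}=A+(C-D)\lambda+B'\lambda^2\ge0,\qquad
-\Delta_{23}=A'+(C+D)\lambda+B\lambda^2\ge0\qquad(\lambda\ge0).
\label{eq:quad}
\end{equation}
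Thus $A,A',B,B'\ge0$. This says that $f(x,1)/f(x,0)$ is non-increasing in each coordinate of $x$, so $C\ge0$ as well. The six minors satisfy the Pl\"ucker relation
\begin{equation}
A'B=AB'+CD.
\label{eq:Pl}
\end{equation}
All of this also holds for $g$.

If $D\bar D\ge0$, every term of (\ref{eq:CB}) is non-negative. Otherwise, exchanging $f$ and $g$ if necessary, assume that $D>0$ and $E\doteq-\bar D>0$. Put
\[
p=\sqrt{AB'},\qquad P=\sqrt{A'B},\qquad q=\sqrt{\bar A'\bar B},\qquad Q=\sqrt{\bar A\bar B'}.
\]
From (\ref{eq:quad}) and (\ref{eq:Pl}) we get
\begin{equation}
D-C\le2p,\qquad P^2=p^2+CD,\qquad E-\bar C\le2q,\qquad Q^2=q^2+\bar CE.
\label{eq:pq}
\end{equation}
By the arithmetic--geometric mean inequality, the first four terms of (\ref{eq:CB}) sum to at least $2pQ+2Pq$. It remains to prove that
\begin{equation}
DE-C\bar C\le2pQ+2Pq.
\label{eq:goal}
\end{equation}
\begin{itemize}
\item If $D\le C$ and $E\le\bar C$, the left side is non-positive.
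\item If $D\ge C$ and $E\le\bar C$, then $Q\ge E$. Hence $DE-C\bar C\le(D-C)E\le2pQ$.
\item If $D\le C$ and $E\ge\bar C$, then $P\ge D$. Hence $DE-C\bar C\le D(E-\bar C)\le2Pq$.
\item If $D\ge C$ and $E\ge\bar C$, then $4P^2\ge(D-C)^2+4CD$, so $2P\ge D+C$. Likewise $2Q\ge E+\bar C$. Hence
\[
DE-C\bar C=\tfrac12(D-C)(E+\bar C)+\tfrac12(D+C)(E-\bar C)\le2pQ+2Pq.
\]
\end{itemize}
This proves (\ref{eq:goal}).
\end{proof}

\section{From Paths to Correlations}
\label{sec:sign}

Symmetric factors of large degree will be handled with Tutte's reduction of degree constraints to perfect matchings \cite{Tut}.

\begin{lemma}[Tutte's construction]
\label{lem:tutte}
Let $1\le r<d$. There is an unfrustrated open model with $d$ terminals, no self-edges, and elementary factors of degree at most three, whose function is a positive multiple of the indicator of $|\sigma|=r$. All weights of paths between its terminals are non-positive.
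\end{lemma}

\begin{proof}
Take the complete bipartite graph with $d$ outer and $d-r$ inner nodes. Attach a terminal to each outer node, and put the constraint ``exactly one'' at every node. The resulting function equals $(d-r)!$ when $|\sigma|=r$, and vanishes otherwise.

Repeatedly replace a constraint $\sigma_1+\dots+\sigma_n=1$ with $n\ge4$ by the three constraints
\[
\sigma_1+\sigma_2+y=1,\qquad y+z=1,\qquad z+\sigma_3+\dots+\sigma_n=1.
\]
This preserves the function. The graph stays bipartite, with all terminals on one side. Every factor is Rayleigh. Loops visit an even number of nodes, and paths between terminals visit an odd number.
\end{proof}

\begin{theorem}[Sign Rule]
\label{thm:sign}
Let $N$ be an open model with elementary factors. Suppose that $N$ is unfrustrated, or that all of its nodes have degree at most three. Let $i\ne j$ be terminals, and let $u$ be fields on the other terminals. If $\Delta_{ij}(f_N;u)\ne0$, then some path from $i$ to $j$ has a weight of the same sign.
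\end{theorem}

\begin{proof}
Subdivide each self-edge by a node whose factor is the identity matrix. This changes neither $f_N$ nor the weights. For models without self-edges we use lexicographic induction on the pair
\[
(\text{number of nodes of degree at least four},\ \text{number of nodes}).
\]

\emph{Reductions.} Softening all factors preserves this pair and the hypotheses. By (\ref{eq:soft}) it creates no new signs of weights, and for small $\epsilon$ it preserves the sign of a non-zero $\Delta_{ij}(f_N;u)$. We may therefore assume that all factors are soft. By continuity we may also assume that the fields $u$ are positive.

Flipping both halves of an edge changes neither $f_N$ nor the set of weights of any path or loop. Flipping $i$ or $j$ changes the sign of $\Delta_{ij}$ and of all weights of paths from $i$ to $j$. Flipping another terminal only exchanges the entries of its field. The assertion is thus invariant under all these operations.

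Let $a$ be the node containing $i$. If its degree is at least four, we may assume that $f_a$ itself is log-supermodular or symmetric. If $j\notin\partial a$, we are still free to flip $j$. In that case it suffices to assume that
\begin{equation}
\text{no path from $i$ to $j$ has a negative weight},
\label{eq:nopath}
\end{equation}
and to prove that $T\doteq T_{ij}(f_N;u)$ has $\det T\ge0$.

Let $I$ be the set of edges at $a$. Delete $a$, and call the remaining open model $N'$. The edges of $I$ become terminals of $N'$, and we use the same letter for an edge of $I$ and for its two halves. Let $g$ be $f_{N'}$ summed against the given fields. It is a soft function of $\sigma_I$, and also of $\sigma_j$ if $j\notin\partial a$.

By induction, every non-zero determinant of $g$ has the sign of a weight of a path in $N'$. Adding the node $a$ to this path produces a path or a loop of $N$. Hence, for all fields $v,v'$,
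\begin{align}
\Delta_{ik}(f_a;v)\,\Delta_{kj}(g;v')&\ge0\qquad(k\in I),&&\text{if }j\notin\partial a,\label{eq:ind1}\\
\Delta_{kl}(f_a;v)\,\Delta_{kl}(g;v')&\ge0\qquad(k,l\in I,\ k\ne l),&&\text{if $N$ is unfrustrated}.\label{eq:ind2}
\end{align}
By Lemma \ref{lem:link}, no determinant of $f_a$ vanishes identically.

\emph{Case 1: $a$ has degree at most three.} If $j\in\partial a$, the rest of the model acts on $f_a$ through a constant and at most one field. Then $\det T$ is a positive multiple of a weight of the one-node path.

Let $j\notin\partial a$. If $I$ is empty, $T$ has rank one. If $|I|=1$, then $T$ is a product of two matrices, and (\ref{eq:ind1}) gives $\det T\ge0$.

Now let $I=\{k,l\}$, and suppose first that $g$ is decomposable. One of its three arguments splits off. If it is $j$, then $T$ has rank one. If it is $k$ or $l$, that part of $g$ acts on $f_a$ as a field, and we conclude as for $|I|=1$.

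If $g$ is indecomposable, none of its determinants vanishes identically. By (\ref{eq:ind1}), the functions $\Delta_{ik}(f_a;\cdot)$ and $\Delta_{kj}(g;\cdot)$ are then both non-negative everywhere or both non-positive everywhere. Flip the edge $k$, if necessary, to make them non-positive. Do the same for $l$. Lemma \ref{lem:parallel} gives $\det T\ge0$.

In the remaining cases $a$ has degree $d\ge4$, so $N$ is unfrustrated.

\emph{Case 2: $f_a$ is log-supermodular.} Each determinant of $f_a$ is non-negative and takes a positive value. By (\ref{eq:ind1}) and (\ref{eq:ind2}), all determinants of $g$ are non-negative. Thus $g$ is log-supermodular by (L2), and $\det T\ge0$ by (L1). This is the desired conclusion if $j\notin\partial a$. If $j\in\partial a$, it suffices because the one-node path has a positive weight.

\emph{Case 3: $f_a(\sigma)=w(|\sigma|)$ is not log-supermodular.} By (L2) and symmetry, each determinant of $f_a$ takes a negative value.

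Suppose that one of them, and hence each of them, also takes a positive value. If $j\in\partial a$, the one-node path has weights of both signs and there is nothing to prove. If $j\notin\partial a$, then (\ref{eq:ind1}) forces $\Delta_{kj}(g;\cdot)\equiv0$ for all $k\in I$. By Lemma \ref{lem:link} the argument $j$ splits off from $g$, so $\det T=0$.

We are left with a Rayleigh factor $f_a$. Pinning fields show that $w(n+1)/w(n)$ is non-increasing in $n$. Since $N$ is unfrustrated, all weights of paths in $N'$ between two edges of $I$ are non-positive. If $j\notin\partial a$, the same holds for paths in $N'$ from $I$ to $j$, by (\ref{eq:nopath}).

For $1\le r<d$, form $N_r$ by replacing $a$ with the model of Lemma \ref{lem:tutte}. It has fewer nodes of degree at least four than $N$. Consider a loop or a path from $i$ to $j$ in $N_r$. A loop lying entirely in $N'$ or in the inserted model is not frustrated. In all other cases we can cut it into segments that lie alternately in the inserted model and in $N'$, and each segment has only non-positive weights. The number of segments is
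\begin{itemize}
\item even for a loop;
\item even for a path from $i$ to $j$, if $j\notin\partial a$;
\item odd for a path from $i$ to $j$, if $j\in\partial a$.
\end{itemize}
Thus $N_r$ is unfrustrated. By induction, $\Delta_{ij}(f_{N_r};u)\ge0$ if $j\notin\partial a$, and $\Delta_{ij}(f_{N_r};u)\le0$ if $j\in\partial a$.

Suppose that $j\notin\partial a$. Let $G_n(t)>0$ be the sum of the product of all fields and all factors other than $f_a$, taken over configurations with $\sigma_j=t$ and exactly $n$ ones on $\partial a\setminus\{i\}$. The matrix $T_{ij}(f_{N_r};u)(s,t)$ is a positive multiple of $G_{r-s}(t)$. Its determinant is non-negative for $1\le r<d$, so $G_n(1)/G_n(0)$ is non-increasing on $0\le n\le d-1$. Now
\[
T(s,t)=\sum_{n=0}^{d-1}w(n+s)\,G_n(t),
\]
and both ratios $w(n+1)/w(n)$ and $G_n(1)/G_n(0)$ are non-increasing. Every term in the Cauchy--Binet expansion of $\det T$ is therefore non-negative.

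Finally suppose that $j\in\partial a$. Define $G_n>0$ in the same way, counting the ones on $\partial a\setminus\{i,j\}$. The matrix of $N_r$ is a positive multiple of $G_{r-s-t}$. Its determinant is non-positive, so $(G_n)_{n=0}^{d-2}$ is log-concave. We have $T(s,t)=R(s+t)$, where $R(m)=\sum_nw(n+m)G_n$. A convolution of finite positive log-concave sequences is log-concave \cite{Hog}. Hence $\det T=R(0)R(2)-R(1)^2\le0$. This suffices because the one-node path has a negative weight.
\end{proof}

\section{Frustration and Monotonicity of BP Elimination}
\label{sec:main}

\begin{definition}[Sub-model]
A \emph{sub-model} of a Multi-GM is obtained by cutting any set of edges, attaching an arbitrary field to each half-edge so created, and discarding any set of connected components. In particular, a model is a sub-model of itself.
\end{definition}

A characterization by local signs has to quantify over sub-models. In a single model, the overestimate caused by one loop can be hidden by the underestimate caused by an unrelated one.

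\begin{theorem}[Frustration criterion for the BP lower bound]
\label{thm:main}
For a Multi-GM with elementary factors, the following are equivalent.
\begin{itemize}
\item[(1)] No loop is frustrated.
\item[(2)] Every sub-model satisfies $\Zb\le Z$.
\item[(3)] For every sub-model and every order of its $n$ edges, the estimates $Z^{(m;{\rm vbp})}$ obtained after eliminating the first $m$ edges satisfy
\begin{equation}
\Zb=Z^{(0;{\rm vbp})}\le Z^{(1;{\rm vbp})}\le\dots\le Z^{(n;{\rm vbp})}=Z.
\label{eq:chain}
\end{equation}
\end{itemize}
The implications (3)$\Rightarrow$(2)$\Rightarrow$(1) hold for arbitrary factors.
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(3). A sub-model is again unfrustrated and has elementary factors. By Lemma \ref{lem:elim}(1), we need only consider a step that eliminates a self-edge $\alpha$, with halves $i,j$. The factor at its node is $f_N$, where the open model $N$ consists of the original nodes merged into this node and the edges already eliminated among them. The model $N$ is unfrustrated. A path from $i$ to $j$ in $N$ forms, together with $\alpha$, a loop of the sub-model with the same weights. So no such path has a negative weight. By Theorem \ref{thm:sign}, $\Delta_{ij}(f_N;u)\ge0$ for all fields, and Lemma \ref{lem:elim}(2) applies. When no edges remain, the estimate equals $Z$.

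(3)$\Rightarrow$(2) is immediate.

(2)$\Rightarrow$(1). Suppose that a loop has a negative weight. Cut all edges outside it, attach the fields that realize this weight, and keep the component of the loop. Eliminate normal edges until one node with one self-edge remains. This changes neither $Z$ nor $\Zb$. The remaining factor is the product of the matrices (\ref{eq:Delta}) along the loop, so its determinant is the negative weight. By Lemma \ref{lem:elim}(3), this sub-model has $\Zb>Z$.
\end{proof}

For log-supermodular factors, the theorem gives the bound of \cite{Ruo12}. For the constraint ``exactly one'' on a weighted bipartite graph, it gives the bound of \cite{Sch,Gur}. The theorem also classifies the sets of elementary factors for which the bound always holds.

\begin{corollary}[Dichotomy]\label{cor:dich}
Let ${\cal F}$ be a set of elementary factors. Consider the models built from members of ${\cal F}$ and arbitrary fields.
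\begin{itemize}
\item[(1)] All of them satisfy $\Zb\le Z$ if and only if every member of ${\cal F}$ is log-supermodular.
\item[(2)] All of those on bipartite multi-graphs satisfy $\Zb\le Z$ if and only if every member of ${\cal F}$ is log-supermodular or every member of ${\cal F}$ is Rayleigh.
\end{itemize}
In both parts, the condition is necessary for an arbitrary set of factors.
\end{corollary}

\begin{proof}
Under the stated conditions the models are unfrustrated, so Theorem \ref{thm:main} gives sufficiency.

For necessity, note that a factor with only non-negative determinants is log-supermodular: apply (\ref{eq:soft}) and (L2) to $f^\epsilon$, and let $\epsilon\to0$. Thus a member that is not log-supermodular has $\Delta_{ij}<0$ for some $i,j$ and some fields. Joining $i$ to $j$ creates a frustrated loop. If some member is also not Rayleigh, it has $\Delta_{kl}>0$ for some $k,l$ and some fields. Take one node with each of these two factors, and join $i$ to $k$ and $j$ to $l$. This creates a frustrated loop in a bipartite multi-graph. In both cases, attaching the fields to the other half-edges gives $\Zb>Z$, as in the preceding proof.
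\end{proof}

\section{Limits of the Criterion and of the Earlier Methods}
\label{sec:limits}

In the examples below, a \emph{negation node} is the constraint ``exactly one'' of degree two. It is Rayleigh, and its polynomial $x+y$ is real stable.

\subsection{Factors of Degree Four}

The number three in Definition \ref{def:elem} cannot be increased. The same example shows that real stability cannot be weakened to the Rayleigh property in the general theorem of \cite{SV}.

\begin{theorem}[Failure in degree four]
\label{thm:four}
There is a bipartite, and hence unfrustrated, model with Rayleigh factors of degree at most four for which $\Zb>Z$.
\end{theorem}

\begin{proof}
Write $s_k=2\sigma_k-1$, and let
\[
f=1-\sum_{1\le k<l\le4}c_{kl}s_ks_l-\mu s_1s_2s_3s_4,
\]
where $c_{kl}=c_{lk}$ and
\[
c_{13}=0.1,\qquad c_{14}=c_{23}=0.01,\qquad c_{24}=0.002,\qquad c_{12}=c_{34}=0.00045,\qquad\mu=0.001.
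\]
This factor is soft. Let $\{i,j,k,l\}=\{1,2,3,4\}$. Up to scale, the fields at $k$ and $l$ are $(1+xs_k)/2$ and $(1+ys_l)/2$, with $x,y\in[-1,1]$. A direct calculation gives
\begin{equation}
-\tfrac14\Delta_{ij}=(c_{ik}x+c_{il}y)(c_{jk}x+c_{jl}y)+(1-c_{kl}xy)(c_{ij}+\mu xy).
\label{eq:four}
\end{equation}
If $\{i,j\}$ is neither $\{1,2\}$ nor $\{3,4\}$, this is at least
\[
0.9\,(c_{ij}-\mu)-(c_{ik}c_{jl}+c_{il}c_{jk})\ge0.0009-0.0003>0.
\]
For $(i,j,k,l)=(1,2,3,4)$, it is at least
\[
0.001\,x^2-0.0013\,|x|+0.000449\ge0.000449-0.0004225>0.
\]
The pair $\{3,4\}$ follows by the symmetry $1\leftrightarrow3$, $2\leftrightarrow4$. Thus $f$ is Rayleigh.

Join $1$ to $2$ through one negation node, and $3$ to $4$ through another. The resulting model is bipartite, and
\[
Z=4(1+c_{12}+c_{34}-\mu)=3.9996.
\]
Take the belief $f/16$ at the central node, and the uniform distribution on the two allowed states at each negation node. All marginals equal $1/2$. The value in (\ref{eq:vbp}) is $\log16+2\log2-4\log2=\log4$, so $\Zb\ge4$.
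\end{proof}

\subsection{Graph Covers and Stability}

A double cover of a model has two copies of each node, with the same factor. Each edge is replaced by two edges that pair the copies of its halves, either in parallel or crosswise. For log-supermodular factors, every double cover has Partition Function at most $Z^2$ \cite[Theorem 4.1]{Ruo12}. The same holds for matchings of bipartite graphs \cite{Csi,Lel}. One might therefore expect covers to explain both known lower bounds. They do not.

\begin{theorem}[A stable model violating the cover inequality]
\label{thm:cover}
There is a bipartite model with real stable factors of degree at most three that has $Z=8$ and a double cover with Partition Function $80$.
\end{theorem}

\begin{proof}
Let $f$ be the factor with polynomial
\begin{equation}
h_f(x,y,z)=x+y+2z+xz+yz+2xy.
\label{eq:stable}
\end{equation}
With the vector $(1,\lambda)$ on the remaining half-edge, $\Delta_{12}=-(1-\lambda)^2$ and $\Delta_{13}=\Delta_{23}=-2(1+\lambda)^2$. These are non-positive for all real $\lambda$, so $h_f$ is real stable \cite{Bra}.

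Take two nodes with this factor. At each, join half-edge $1$ to half-edge $2$ through a negation node. Join the two remaining half-edges through a third negation node. The matrices $T_r(s,t)\doteq f(s,1-t,r)$ are
\[
T_0=\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad T_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},
\]
so $Z=\sum_r\tr T_r\,\tr T_{1-r}=8$.

Form a double cover by crossing one edge in each of the two loops. Since $\tr T_r^2=2$ and $\tr T_0T_1=6$, its Partition Function is
\[
\sum_{r,r'}\tr(T_rT_{r'})\,\tr(T_{1-r}T_{1-r'})=2\cdot2^2+2\cdot6^2=80.\qedhere
\]
\end{proof}

We add two remarks.
\begin{itemize}
\item Gauge transformations \cite{CCa,CCb} preserve the Partition Function of a model and of each of its covers. So does the replacement of a factor by an open model with the same function. Hence these operations cannot turn the model of Theorem \ref{thm:cover} into a log-supermodular one. This rules out such a local reduction of the stable bound to the attractive one.

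\item The clause $\sigma_1\vee\sigma_2\vee\sigma_3$ has $\Delta_{ij}=-u(0)(u(0)+u(1))$ for each pair. It is Rayleigh, but no flips make it real stable or log-supermodular. Take any cubic graph, place this clause or the factor (\ref{eq:stable}) at each node, and subdivide every edge by a negation node. Theorem \ref{thm:main} gives $\Zb\le Z$ for all such models, although stability and the cover inequality both fail within this family.
\end{itemize}

\section{Discussion and Path Forward}
\label{sec:conclusion}

Attractive models and bipartite matchings share a property that does not depend on whether their factors attract or repel: a perturbation sent around a simple loop returns with its original sign. For elementary factors, this property is exactly what is needed for the BP estimate to be a lower bound in all sub-models. The contraction scheme of \cite{CCM} reduces the bound to the sign of a determinant, and the Sign Rule reduces that sign to single paths. Several questions remain open.
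\begin{itemize}
\item \underline{\bf Adding all stable factors}: Bi-stable models of any degree satisfy the lower bound \cite{AG,SV,CCM}. We have not proved that real stable factors can be added to Definition \ref{def:elem}. Our induction uses only the signs of the determinants of the function $g$, while the stable theory needs $g$ to be stable. A first test case is a bipartite model combining one determinantal factor with many clauses.

\item \underline{\bf Degree four and above}: The model of Theorem \ref{thm:four} is a figure-eight, each loop of which is unfrustrated. It would be useful to know whether, for each fixed degree, it suffices to test the bound on sub-models of bounded cycle rank.

\item \underline{\bf Covers of permanents}: Vontobel \cite{VonPer} conjectured the cover inequality for permanents and covers of every degree. Theorem \ref{thm:cover} does not settle this conjecture. It shows that a proof must use more than real stability.

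\item \underline{\bf Higher alphabets}: For a single loop over any alphabet, the lower bound says that the trace of the transfer matrix is at least its spectral radius. This suggests a definition of frustration, but we do not know an analogue of Lemma \ref{lem:parallel}.
\end{itemize}

\appendix

\section{The Criterion in Terms of the Loop Series}
\label{app:LS}

Consider a soft model, and let $x$ assign a positive number to each half-edge. Define beliefs by $b_a(\sigma)\propto f_a(\sigma)\prod_{k\in\partial a}x_k^{\sigma_k}$. The vector $x$ is a BP gauge if, for every edge $\alpha$ with halves $i,j$, both halves have the marginal $\beta_\alpha=x_ix_j/(1+x_ix_j)$. At a BP gauge, the Loop Series \cite{CCa,CCb,CCM} reads
\[
Z=z(x)\Big(1+\sum_Cr_C\Big),\qquad
z(x)=\frac{\prod_ah_{f_a}(x_a)}{\prod_{\alpha=\{i,j\}}(1+x_ix_j)},\qquad
r_C=\frac{\prod_a\E_{b_a}\prod_{k\in\partial a\cap C}(\sigma_k-\beta_k)}{\prod_{\alpha\in C}\beta_\alpha(1-\beta_\alpha)}.
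\]
Here $C$ runs over the generalized loops, which are the non-empty sets of edges in which no node has degree one. If $C$ is a simple loop, the numerator of $r_C$ is a product of covariances. Hence $r_C$ has the sign of the weight (\ref{eq:weight}) for the fields $(1,x_k)$.

\begin{corollary}[Simple loops control the Loop Series]
In an unfrustrated soft model with elementary factors, $\sum_Cr_C\ge0$ at every BP gauge.
\end{corollary}

\begin{proof}
The beliefs $b_a$ are consistent, and
\[
\Phi(f_a,b_a)=\log h_{f_a}(x_a)-\sum_{k\in\partial a}\beta_k\log x_k,\qquad
\beta_\alpha\log(x_ix_j)+H(\beta_\alpha)=\log(1+x_ix_j).
\]
Their value in (\ref{eq:vbp}) is therefore $\log z(x)$. Theorem \ref{thm:main} gives $z(x)\le\Zb\le Z$.
\end{proof}

\end{document}
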